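\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\rmB}{\mathrm{B}}
\newcommand{\rmH}{\mathrm{H}}
\newcommand{\DP}{\mathrm{H}_>}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\QOT}{\mathcal{QOT}}
\newcommand{\POT}{\mathcal{POT}}
\newcommand{\dm}{\,\mathrm{d}m}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Per}{Per}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{proposition}[teo]{Proposition}
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
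\theoremstyle{definition}
\newtheorem{deff}[teo]{Definition}
\newtheorem{rem}[teo]{Remark}
\numberwithin{equation}{section}

\title{Operator permanents and the\\ Non-commutative Schr\"odinger problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Entropic Optimal Transport, balanced or unbalanced, gives the large deviations of independent pairs of particles whose pairing has been forgotten. We compute the corresponding exponents for finite-dimensional quantum pairs in a positive definite state. They are given by a single-copy Kantorovich problem whose potentials are matrix-valued analytic functions on the disc, or equivalently by a Mabuchi geodesic on a product of projective spaces. The balanced rate function contains Shannon entropy regularized transport and the capacity of operator scaling as special cases. For every interacting cost and almost all marginals, the resulting transport cost is strictly smaller than the von Neumann entropy regularized one, both with exact marginals and with equal marginal penalties. As an application, we find two states of two qubits for which $O(\log n)$ qubits of communication attain the optimal Stein exponent, while unlimited classical communication does not.
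\end{abstract}

\section{Introduction}

Let $\cH_1,\cH_2$ be Hilbert spaces of finite dimensions $d_1,d_2$. Fix a Hermitian cost $C\in\rmH(\cH_1\otimes\cH_2)$ and parameters $\ep,\tau>0$. For positive definite operators $\rho\in\DP(\cH_1)$, $\sigma\in\DP(\cH_2)$ of arbitrary trace, the Unbalanced Non-commutative Optimal Transport problem of Gerolin and Monina \cite{GM}, with equal penalties, reads
\begin{equation}\label{UQOT}
\QOT^\tau_\ep[\rho,\sigma]=\min\left\{\Tr[C\Gamma]+\ep\cS[\Gamma]+\tau\cE[\Gamma_1|\rho]+\tau\cE[\Gamma_2|\sigma]\ :\ \Gamma\geq0\right\}.
\end{equation}
Here $\Gamma_1,\Gamma_2$ are the marginals of $\Gamma$, $\cS[\Gamma]=\Tr[\Gamma(\log\Gamma-\Id)]$, and
\[
\cE[\alpha|\beta]=D(\alpha\|\beta)-\Tr\alpha+\Tr\beta,\qquad D(\alpha\|\beta)=\Tr[\alpha(\log\alpha-\log\beta)].
\]
For density matrices, \eqref{UQOT} converges as $\tau\to+\infty$ to the problem $\QOT_\ep[\rho,\sigma]$ of \cite{FGP}, in which $\Gamma_1=\rho$ and $\Gamma_2=\sigma$ are imposed.

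Both problems are defined by analogy, with the von Neumann entropy in the place of the Shannon entropy. In the commutative theory the entropy has an independent justification: it answers Schr\"odinger's question about the likelihood of two unlabelled clouds of particles \cite{Leo}. That question also makes sense for quantum particles. Prepare $n$ independent pairs in the (unnormalized) Gibbs state $K=e^{-C/\ep}$, and forget which particle of the first kind is paired with which particle of the second. The result is the \emph{operator permanent}
\begin{equation}\label{Per}
\Per_n(K)=\frac1{n!}\sum_{\pi\in S_n}K_{1,\pi(1)}K_{2,\pi(2)}\cdots K_{n,\pi(n)}\quad\text{on }\cH_1^{\otimes n}\otimes\cH_2^{\otimes n},
\end{equation}
where $K_{i,j}$ acts on the $i$-th copy of $\cH_1$ and the $j$-th copy of $\cH_2$. Its R\'enyi overlap with two independent clouds defines
\begin{equation}\label{POT}
\POT^\tau_\ep[\rho,\sigma]=\tau\Tr\rho+\tau\Tr\sigma-(\ep+2\tau)\lim_{n\to\infty}\Tr\left[(\rho^{\otimes n}\otimes\sigma^{\otimes n})^{1-s}\Per_n(K)^s\right]^{\frac1{(2-s)n}},
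\end{equation}
with $s=\ep/(\ep+\tau)$. When $C,\rho,\sigma$ are diagonal in a product basis, \eqref{POT} equals \eqref{UQOT}. In general the $n!$ terms in \eqref{Per} do not commute, and the method of types does not apply. This paper computes \eqref{POT} and its balanced limit, and compares them with their von Neumann counterparts.

\medskip
\noindent\textbf{Main contributions:}
(i) We prove that the limit \eqref{POT} exists and satisfies a strong duality (Theorem \ref{thm:dual}):
\begin{equation}\label{intro:dual}
\POT^\tau_\ep[\rho,\sigma]=\sup_{a,b,E}\cD^\tau_\ep(a,b,E),
\end{equation}
where
\begin{multline}\label{Dfunctional}
\cD^\tau_\ep(a,b,E)=\tau\Tr\rho+\tau\Tr\sigma\\-(\ep+\tau)\left(\int_{\T\setminus E}\big(\Tr[\rho aa^*]+\Tr[\sigma bb^*]\big)\dm+\int_E\Tr[K(a^*a\otimes b^*b)]\dm\right).
\end{multline}
The supremum runs over bounded holomorphic matrix functions $a,b$ on the unit disc with $a(0)=\Id$, $b(0)=\Id$, and over subsets $E$ of the circle $\T$ of normalized Lebesgue measure $m(E)=s$. More generally, we compute the R\'enyi exponents of order in $(0,1)$ between the permanents of any two positive definite operators, and identify them with a Mabuchi geodesic (Theorem \ref{thm:main}, Remark \ref{rem:geodesic}). The penalty $\tau$ determines the time $s$ along this geodesic.

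(ii) For every density matrix $\Gamma$, we show that $\frac1nD(\Per_n(\Gamma)\|\Per_n(K))$ has a limit $I_K(\Gamma_1,\Gamma_2)$ that depends on $\Gamma$ only through its marginals. It is the Stein exponent for tests that ignore the pairing, with a strong converse. For positive definite marginals, $\POT_\ep:=\ep(I_K-1)$ is the limit of $\POT_\ep^\tau$ as $\tau\to+\infty$ (Theorem \ref{thm:rate}).

(iii) For positive definite marginals we prove $\POT^\tau_\ep\leq\QOT^\tau_\ep$ and $\POT_\ep\leq\QOT_\ep$, and we characterize equality in the second bound. Unless $C$ is a Kronecker sum $U\oplus V=U\otimes\Id+\Id\otimes V$, both bounds are strict for almost all marginals (Theorem \ref{thm:compare}).

(iv) For maximally mixed marginals, $I_K$ is minus the logarithm of the capacity of operator scaling (Proposition \ref{prop:capacity}). Operator scaling \cite{Gur,GP} and the entropy minimization of \cite{FGP} are two different quantum versions of Sinkhorn's problem, and each of them computes $I_K$ in a special case. We also show that, in distributed hypothesis testing \cite{SHCB}, $O(\log n)$ qubits can give a larger Stein exponent than any amount of classical communication (Corollary \ref{cor:qubits}).

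Formula \eqref{intro:dual} involves a single copy of the system, but it is an optimization over functions, and we do not claim that the supremum is attained. Unequal penalties and infinite-dimensional spaces are not treated.

\medskip
\noindent\textbf{Methodology and organization of the paper:}
Section \ref{sec:classical} recalls the commutative case. Section \ref{sec:quantum} rests on the observation that the observables which ignore the pairing are dual to the polynomials of bidegree $(n,n)$ in two matrices. This turns \eqref{POT} into a problem of K\"ahler quantization. Geodesics between $L^2$ norms on such polynomials converge to Mabuchi geodesics by work of Phong and Sturm \cite{PS} and Berndtsson \cite{Ber}, and quotient norms like ours are compared with uniform norms in \cite{Ran,Fin}. Once the translation is made, the geodesic formula can also be obtained from those results. We give a direct proof, based on Poletsky's theorem on analytic discs \cite{Pol}, which yields \eqref{intro:dual} as well. The balanced limit needs an additional concentration estimate for $\log\Per_n(K)$. In Section \ref{sec:compare} we combine these results with Petz's theorem on sufficient subalgebras \cite{Petz} to prove (iii) and (iv).

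\section{Unbalanced Optimal Transport and permanents}\label{sec:classical}

We first explain the normalization in \eqref{POT}. The material of this section is standard; tests based on the two marginal types go back to Han \cite{Han}.

For a density matrix $\omega$ on $\cH_1\otimes\cH_2$ put
\[
F_s(\omega)=sD(\omega\|K)+(1-s)\big(D(\omega_1\|\rho)+D(\omega_2\|\sigma)\big).
\]
At $\Gamma=t\omega$, the functional in \eqref{UQOT} equals
\[
\tau\Tr\rho+\tau\Tr\sigma+t(\ep+\tau)F_s(\omega)+(\ep+2\tau)t(\log t-1).
\]
We minimize over $t\geq0$ and use $(\ep+\tau)(2-s)=\ep+2\tau$. Without any commutativity assumption, this gives
\begin{equation}\label{mass}
\QOT^\tau_\ep[\rho,\sigma]=\tau\Tr\rho+\tau\Tr\sigma-(\ep+2\tau)\exp\left(-\frac{\min_\omega F_s(\omega)}{2-s}\right).
\end{equation}

\begin{proposition}\label{prop:classical}
Let $\ep,\tau>0$, and let $C\in\rmH(\cH_1\otimes\cH_2)$, $\rho\in\DP(\cH_1)$, $\sigma\in\DP(\cH_2)$ be diagonal in a product basis. Then $\POT^\tau_\ep[\rho,\sigma]=\QOT^\tau_\ep[\rho,\sigma]$.
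\end{proposition}

\begin{proof}
Both $\Per_n(K)$ and $\rho^{\otimes n}\otimes\sigma^{\otimes n}$ are constant on the set of pairs of words with given types $(\alpha,\beta)$. Up to polynomial factors, the masses they give to this set are $\max_\omega e^{-nD(\omega\|K)}$ and $e^{-nD(\alpha\|\rho)-nD(\beta\|\sigma)}$, where $\omega$ runs over the joint types with marginals $\alpha,\beta$. There are polynomially many types, and they become dense. Hence the trace in \eqref{POT} is $e^{-n\min F_s+o(n)}$, with the minimum taken over diagonal $\omega$. By data processing, deleting the off-diagonal entries of $\omega$ does not increase $F_s$, so \eqref{mass} concludes the proof.
\end{proof}

\section{The Non-commutative Schr\"odinger problem}\label{sec:quantum}

Let $\cX=\rmB(\cH_1)\times\rmB(\cH_2)$ and $\cV=\rmB(\cH_1)\otimes\rmB(\cH_2)$. For $x=(a,b)\in\cX$ we write $x^{\otimes n}=(a\otimes b)^{\otimes n}\in\cV^{\otimes n}$, and we call $x$ \emph{nondegenerate} if $a\otimes b\neq0$.

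Let $\cA_n\subset\cV^{\otimes n}$ be the algebra of operators that commute with the permutations of the copies of $\cH_1$ and, separately, with those of the copies of $\cH_2$. It is the linear span of the operators $x^{\otimes n}$. Thus the linear functionals $\Lambda$ on $\cA_n$ correspond bijectively to the polynomials $g$ on $\cX$ that are homogeneous of bidegree $(n,n)$, through $\Lambda(x^{\otimes n})=g(x)$. Averaging over $S_n\times S_n$ gives the trace-preserving conditional expectation $\E_n$ onto $\cA_n$, and
\[
\Per_n(K)=\E_n(K^{\otimes n}).
\]
An \emph{unlabelled test} is an operator $M\in\cA_n$ with $0\leq M\leq\Id$.

Given $P,K\in\DP(\cH_1\otimes\cH_2)$, we abbreviate $P_n=\Per_n(P)$, $K_n=\Per_n(K)$, and equip $\cV^{\otimes n}$ with the Hilbert norms
\[
|v|_P^2=\Tr[P^{\otimes n}vv^*],\qquad |v|_K^2=\Tr[K^{\otimes n}v^*v].
\]
They are tensor powers of the norms for $n=1$. With $\|\cdot\|_2$ the Hilbert--Schmidt norm,
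\begin{equation}\label{norms}
|v|_P=\|P_n^{1/2}v\|_2,\qquad |v|_K=\|vK_n^{1/2}\|_2\qquad\text{for }v\in\cA_n.
\end{equation}
Finally, set $p(a,b)=|a\otimes b|_P^2$ and $k(a,b)=|a\otimes b|^2_K$. Both are comparable to $\|a\|_2^2\|b\|_2^2$, so $|\log p-\log k|\leq L$ at all nondegenerate points, for some constant $L$.

\subsection{Weak duality}

We write psh for plurisubharmonic, and $\mathbb S=\{\zeta\in\mathbb C:0<\operatorname{Re}\zeta<1\}$.

\begin{deff}[Exponent, envelope and disc functional]
Let $P,K\in\DP(\cH_1\otimes\cH_2)$ and let $x\in\cX$ be nondegenerate. We define
\[
\psi_n(s,x)=\frac1n\log\big\|P_n^{(1-s)/2}\,x^{\otimes n}K_n^{s/2}\big\|_2^2 .
\]
We denote by $\Phi$ the pointwise supremum of all psh functions $\varphi$ on $\mathbb S\times\cX$ such that
\begin{equation}\label{subsolution}
\varphi(\zeta,\cdot)\leq(1-\operatorname{Re}\zeta)\log p+(\operatorname{Re}\zeta)\log k\qquad\text{for all }\zeta\in\mathbb S.
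\end{equation}
For a bounded holomorphic map $f$ from the unit disc to $\cX$ and a measurable $E\subset\T$, we set
\[
J(f,E)=\int_{\T\setminus E}\log p(f)\dm+\int_E\log k(f)\dm,
\]
using radial boundary values. For $s\in[0,1]$, let
\[
\Psi(s,x)=\inf\{J(f,E)\ :\ f\text{ polynomial},\ f(0)=x,\ m(E)=s\}.
\]
\end{deff}

At $\mathbf 1=(\Id,\Id)$ we have $\psi_n(s,\mathbf 1)=\frac1n\log\Tr[P_n^{1-s}K_n^s]$.

\begin{proposition}[Weak duality]\label{prop:weak}
Let $P,K\in\DP(\cH_1\otimes\cH_2)$, $s\in(0,1)$, and let $x\in\cX$ be nondegenerate. If $f$ is bounded and holomorphic, $f(0)=x$ and $m(E)=s$, then for every $n$
\[
\psi_n(s,x)\leq\Phi(s,x)\leq J(f,E).
\]
\end{proposition}

\begin{proof}
Let $P_n=\sum_ip_i\Pi_i$ and $K_n=\sum_jk_j\Pi'_j$ be the spectral decompositions. The function $\psi_n(\zeta,x)$, defined by the same formula for complex $\zeta$, is psh because it is a multiple of the logarithm of the norm of a holomorphic map. Moreover,
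\begin{equation}\label{spectral}
e^{n\psi_n(\zeta,x)}=\sum_{i,j}p_i^{1-\operatorname{Re}\zeta}\,k_j^{\operatorname{Re}\zeta}\,\|\Pi_ix^{\otimes n}\Pi_j'\|_2^2 .
\end{equation}
H\"older's inequality and \eqref{norms} show that $\psi_n$ satisfies \eqref{subsolution}. This is the first inequality.

Let $\chi_E$ be the holomorphic map from the disc to $\mathbb S$ whose real part is the Poisson integral of $1_E$, with $\chi_E(0)=s$. If $\varphi$ is psh and satisfies \eqref{subsolution}, then $\varphi(\chi_E,f)$ is subharmonic. Hence $\varphi(s,x)$ is at most the mean of
\[
(1-\operatorname{Re}\chi_E)\log p(f)+(\operatorname{Re}\chi_E)\log k(f)
\]
over any circle of radius less than one centred at the origin. This function is bounded above. Letting the radius tend to one, Fatou's lemma gives $\varphi(s,x)\leq J(f,E)$.
\end{proof}

The bound $\psi_n(s,x)\leq\Psi(s,x)$ also holds for $s=0$ and $s=1$, since $\log p$ and $\log k$ are psh. In particular $\Psi(\cdot,x)$ is finite on $[0,1]$.

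\subsection{Strong duality}

We use two classical results of several complex variables.
\begin{itemize}
\item[(P)] (Poletsky \cite{Pol}; see also \cite{BS}.) If $w:\mathbb C^N\to[-\infty,\infty)$ is upper semicontinuous, then $x\mapsto\inf\int_\T w(f)\dm$ is psh or identically $-\infty$. The infimum is over the maps $f$ holomorphic near the closed disc with $f(0)=x$.
\item[(H)] (\cite[Theorem 4.3.4]{Hor}.) If $S\subset\mathbb C^N$ is compact, $u$ is psh on $\mathbb C^N$ and $u(x)>\sup_Su$, then there is an entire function $g$ with $|g(x)|>\sup_S|g|$.
\end{itemize}
By Taylor approximation, $f$ and $g$ can be taken to be polynomials. For $r\in\R$ define
\[
w_r=\min\{\log p,\ r+\log k\},\qquad G_f(r)=\int_\T w_r(f)\dm,\qquad u_r(x)=\inf_{f(0)=x}G_f(r),
\]
with $f$ polynomial. By (P), $u_r$ is psh. It satisfies $u_r\leq w_r$ and is finite at nondegenerate points.

The next lemma is a disc version of the Legendre duality between geodesics and rooftop envelopes \cite{DR}. Its proof uses the substitution $z\mapsto z^N$, as in \cite{BS}.

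\begin{lemma}\label{lemma:legendre}
Let $P,K\in\DP(\cH_1\otimes\cH_2)$, $s\in(0,1)$, and let $x\in\cX$ be nondegenerate. Then there is $r\in\R$ with $u_r(x)=\Psi(s,x)+rs$.
\end{lemma}

\begin{proof}
We have $J(f,E)+r\,m(E)\geq G_f(r)$, with equality when
\[
\{\log p(f)-\log k(f)>r\}\subset E\subset\{\log p(f)-\log k(f)\geq r\}.
\]
Since $m$ has no atoms, it follows that
\begin{equation}\label{bathtub}
u_r(x)=\inf_{0\leq t\leq1}\{\Psi(t,x)+rt\},\qquad \min_{m(E)=t}J(f,E)=\max_{|r|\leq L}\{G_f(r)-rt\}.
\end{equation}
It suffices to prove that $\Psi(\cdot,x)$ is convex, for then we may take $-r$ to be a subgradient at $s$.

Let $f_1,f_2$ be polynomials with $f_i(0)=x$, and split $\T$ into two arcs $I_1,I_2$ of measures $\lambda_1,\lambda_2$. Choose polynomials $h_{i,j}$, bounded by one on the disc, with $|h_{i,j}|\to1_{I_i}$ in measure on $\T$ as $j\to\infty$. Suitable Fej\'er means of the outer functions of modulus $\max\{1_{I_i},1/j\}$ will do. The polynomials
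\[
f_{j,N}(z)=f_1(z^Nh_{1,j}(z))+f_2(z^Nh_{2,j}(z))-x
\]
are uniformly bounded on the disc and satisfy $f_{j,N}(0)=x$. The pair $(z,z^N)$ equidistributes in $\T^2$ as $N\to\infty$. So, for every continuous $g$ on $\cX$,
\[
\lim_{N\to\infty}\int_\T g(f_{j,N})\dm=\iint g\big(f_1(z'h_{1,j}(z))+f_2(z'h_{2,j}(z))-x\big)\dm(z')\dm(z).
\]
By rotation invariance in $z'$, the right side tends to $\sum_i\lambda_i\int g(f_i)\dm$ as $j\to\infty$. Along a diagonal sequence $f^{(j)}=f_{j,N_j}$, the boundary distributions therefore converge weakly to $\sum_i\lambda_i(f_i)_\sharp m$. As $w_r$ is upper semicontinuous,
\[
\limsup_jG_{f^{(j)}}(r)\leq\lambda_1G_{f_1}(r)+\lambda_2G_{f_2}(r).
\]
This holds uniformly for $|r|\leq L$, because every $G_f$ is $1$-Lipschitz. The second identity in \eqref{bathtub} now gives
\[
\Psi(\lambda_1t_1+\lambda_2t_2,x)\leq\sum_i\lambda_i\min_{m(E)=t_i}J(f_i,E),
\]
and we take the infimum over $f_1,f_2$.
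\end{proof}

We next replace $u_r$ by a polynomial. All the functions above change by the same additive constant when $a$ or $b$ is multiplied by a scalar. We may therefore assume that $x=(a_0,b_0)$ with $\|a_0\|_2=\|b_0\|_2=1$, and we put $\ell_1(a)=\Tr[a_0^*a]$, $\ell_2(b)=\Tr[b_0^*b]$.

\begin{lemma}\label{lemma:poly}
Let $P,K\in\DP(\cH_1\otimes\cH_2)$, $r\in\R$, $\delta>0$, and let $x$ be as above. There are $N\geq1$ and a polynomial $g$ of bidegree $(N,N)$ such that
\[
g(x)=1,\qquad |g|^2\leq e^{N(w_r-u_r(x)+\delta)}\quad\text{on }\cX.
\]
\end{lemma}

\begin{proof}
Let $S_0=\{w_r\leq u_r(x)-\delta\}$, and choose $c\geq1$ with $\|a\|_2\|b\|_2\leq c$ on $S_0$. The set $S=S_0\cap\{\|a\|_2\leq c,\ \|b\|_2\leq c\}$ is compact, and $\sup_Su_r<u_r(x)$. By (H) there is a polynomial $g_0$ with $|g_0(x)|>\sup_S|g_0|$.

The set $S$ is invariant under independent phase rotations of $a$ and $b$. Hence each of the $O(j^2)$ bihomogeneous components of $g_0^j$ is bounded on $S$ by $(\sup_S|g_0|)^j$. For large $j$, a multiple $g_1$ of one of them satisfies $g_1(x)=1>\sup_S|g_1|$. Its bidegree $(N,N')$ is not $(0,0)$, and by symmetry we may suppose $N\geq N'$.

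Put $g=g_1\ell_2^{N-N'}$. Both $g$ and $w_r$ are invariant under $(a,b)\mapsto(\lambda a,b/\lambda)$. Such a map sends any nondegenerate point of $S_0$ to one with $\|a\|_2=c$ and $\|b\|_2\leq1$. That point lies in $S$ and has $|\ell_2(b)|\leq1$. So $|g|\leq1$ on $S_0$, and the claim follows by homogeneity.
\end{proof}

Lemma \ref{lemma:poly} controls a functional on the operators $x^{\otimes n}$ only. The following lemma extends the control to all of $\cA_n$. It is a special case of the known comparison between quotient norms and uniform norms \cite{Ran,Fin}, and we include a short proof.

\begin{lemma}\label{lemma:extension}
Let $|\cdot|$ be a Hilbert norm on $\cV$, and let $g$ be a polynomial of bidegree $(N,N)$ with $|g(a,b)|\leq\Theta^N|a\otimes b|^N$. For $n=jN+i$ with $0\leq i<N$, let $\Lambda_n$ be the functional on $\cA_n$ associated with $g^j(\ell_1\ell_2)^i$. Then $\limsup_n\|\Lambda_n\|^{1/n}\leq\Theta$, where $\cA_n$ carries the Hilbert tensor power of $|\cdot|$.
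\end{lemma}

\begin{proof}
Let $B$ be the closed unit ball of $\cV$ and let $\Sigma\subset\cV$ be the cone of elementary tensors. There is a homogeneous polynomial $\tilde g$ of degree $N$ on $\cV$ with $\tilde g(a\otimes b)=g(a,b)$. Let $\mathfrak A$ be the uniform closure of the polynomials on $B$, and $\mathfrak I$ the closed ideal of functions that vanish on $\Sigma\cap B$. The characters of $\mathfrak A$ are the evaluations at points of $B$. Since $\Sigma$ is the zero set of the $2\times2$ minors, the characters of $\mathfrak A/\mathfrak I$ are the evaluations at points of $\Sigma\cap B$.

By Gelfand's spectral radius formula, there are $F_j\in\tilde g^j+\mathfrak I$ with
\[
\limsup_j\big(\sup\nolimits_B|F_j|\big)^{1/j}\leq\sup\nolimits_{\Sigma\cap B}|\tilde g|\leq\Theta^N.
\]
After replacing $F_j(y)$ by $\int_\T F_j(zy)z^{-jN}\dm(z)$, we may assume that $F_j$ is a homogeneous polynomial of degree $jN$. Put $F=F_j\cdot(\ell_1\otimes\ell_2)^i$. The rule $y^{\otimes n}\mapsto F(y)$ defines a functional on the symmetric subspace of $\cV^{\otimes n}$, and this functional extends $\Lambda_n$.

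The symmetric subspace has dimension $D_n\leq(n+1)^{\dim\cV}$. Its elements satisfy $v=D_n\int\langle y^{\otimes n},v\rangle\,y^{\otimes n}\,\mathrm dy$, where $\mathrm dy$ is the uniform probability on the unit sphere. Hence $\|\Lambda_n\|\leq D_n\sup_B|F|$, which proves the claim.
\end{proof}

\begin{proposition}\label{prop:split}
Let $P,K\in\DP(\cH_1\otimes\cH_2)$, $r\in\R$, $\delta>0$, and let $x\in\cX$ be nondegenerate. For all large $n$, every decomposition $x^{\otimes n}=v_0+v_1$ with $v_0,v_1\in\cA_n$ satisfies
\[
|v_0|_P^2+e^{nr}|v_1|_K^2\geq\tfrac12e^{n(u_r(x)-2\delta)}.
\]
\end{proposition}

\begin{proof}
Normalize $x$, take $g$ from Lemma \ref{lemma:poly}, and apply Lemma \ref{lemma:extension} to each of the norms $|\cdot|_P$ and $e^{r/2}|\cdot|_K$. The functional $\Lambda_n$ is the same in both cases. For large $n$ we obtain
\[
|\Lambda_n(v)|^2\leq e^{n(2\delta-u_r(x))}\min\{|v|_P^2,\ e^{nr}|v|_K^2\},\qquad v\in\cA_n.
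\]
It remains to use $1=|\Lambda_n(x^{\otimes n})|^2\leq2|\Lambda_n(v_0)|^2+2|\Lambda_n(v_1)|^2$.
\end{proof}

We can now compute the exponent.

\begin{teo}[Exponent of operator permanents]\label{thm:main}
Let $\cH_1,\cH_2$ be finite-dimensional, $P,K\in\DP(\cH_1\otimes\cH_2)$, $s\in(0,1)$, and let $x\in\cX$ be nondegenerate. Then
\[
\lim_{n\to\infty}\psi_n(s,x)=\sup_n\psi_n(s,x)=\Phi(s,x)=\Psi(s,x).
\]
In particular,
\begin{multline*}
\lim_{n\to\infty}\frac1n\log\Tr\left[\Per_n(P)^{1-s}\Per_n(K)^s\right]\\
=\inf\left\{\int_{\T\setminus E}\log\Tr[P(aa^*\otimes bb^*)]\dm+\int_E\log\Tr[K(a^*a\otimes b^*b)]\dm\right\},
\end{multline*}
where $m(E)=s$ and $a,b$ are matrix polynomials with $a(0)=\Id$, $b(0)=\Id$.
\end{teo}

\begin{proof}
Proposition \ref{prop:weak} gives $\psi_n\leq\Phi\leq\Psi$. Take $r$ from Lemma \ref{lemma:legendre}. With the notation of \eqref{spectral}, let $v_0$ be the sum of the operators $\Pi_ix^{\otimes n}\Pi'_j$ over the pairs with $p_i\leq e^{nr}k_j$, and let $v_1=x^{\otimes n}-v_0$. Both belong to $\cA_n$. By \eqref{norms},
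\[
|v_0|_P^2+e^{nr}|v_1|^2_K=\sum_{i,j}\min\{p_i,e^{nr}k_j\}\,\|\Pi_ix^{\otimes n}\Pi'_j\|_2^2\leq e^{n(rs+\psi_n(s,x))}.
\]
Proposition \ref{prop:split} then gives $\liminf_n\psi_n(s,x)\geq u_r(x)-rs=\Psi(s,x)$.
\end{proof}

\begin{rem}[Mabuchi geodesics]\label{rem:geodesic}
The functions $\log p$ and $\log k$ are potentials of two K\"ahler metrics on $\mathbb P(\rmB(\cH_1))\times\mathbb P(\rmB(\cH_2))$ in the class of $\mathcal O(1,1)$. The weak Mabuchi geodesic between them is the upper envelope of the subgeodesics, and it solves the homogeneous complex Monge--Amp\`ere equation over $\mathbb S$ \cite{Ber,DR}. It satisfies \eqref{subsolution} and dominates each subgeodesic $\psi_n$. By Theorem \ref{thm:main}, it is equal to $\Phi$.
\end{rem}

\begin{cor}[Error exponents of unlabelled tests]
Let $P,K\in\DP(\cH_1\otimes\cH_2)$ and $r\in\R$. With the minimum taken over unlabelled tests,
\[
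\lim_{n\to\infty}\frac1n\log\min_M\left\{\Tr[P^{\otimes n}(\Id-M)]+e^{nr}\Tr[K^{\otimes n}M]\right\}=\inf_{0\leq s\leq1}\{\Psi(s,\mathbf 1)+rs\}.
\]
\end{cor}

\begin{proof}
The right side is $u_r(\mathbf 1)$ by \eqref{bathtub}. For the lower bound, apply Proposition \ref{prop:split} with $v_0=\Id-M$ and $v_1=M$, and note that $v_i^2\leq v_i$. For the upper bound, let $M\in\cA_n$ be the projection onto the positive part of $P_n-e^{nr}K_n$. By the inequality of Audenaert et al.\ \cite{Aud}, its value is at most $e^{nrs}\Tr[P_n^{1-s}K_n^s]$ for every $s\in[0,1]$. Weak duality concludes the proof.
\end{proof}

\begin{teo}[Strong duality]\label{thm:dual}
Let $\ep,\tau>0$, let $\cH_1,\cH_2$ be finite-dimensional, and let $C\in\rmH(\cH_1\otimes\cH_2)$, $\rho\in\DP(\cH_1)$, $\sigma\in\DP(\cH_2)$. Then the limit in \eqref{POT} exists and \eqref{intro:dual} holds.
\end{teo}

\begin{proof}
Take $P=\rho\otimes\sigma$, so that $P_n=\rho^{\otimes n}\otimes\sigma^{\otimes n}$ and $p(a,b)=\Tr[\rho aa^*]\Tr[\sigma bb^*]$. By Theorem \ref{thm:main}, the limit in \eqref{POT} equals $e^{\Psi(s,\mathbf 1)/(2-s)}$. We must show that the infimum of the large bracket in \eqref{Dfunctional} is $2-s$ times this number.

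The bracket consists of three integrals over sets of total measure $2-s$. By Jensen's inequality it is at least $(2-s)e^{J/(2-s)}$, where $J=J((a,b),E)$. Proposition \ref{prop:weak} and Theorem \ref{thm:main} give $J\geq\Psi(s,\mathbf 1)$.

Conversely, let $a,b$ be polynomials. Dividing $a$ or $b$ by a factor $1-z/z_0$ with $z_0\in\T$ does not change $J$, so we may assume that neither is the zero matrix at a point of $\T$. Put $\lambda=J/(2-s)$ and define bounded functions $\varphi_1,\varphi_2$ on $\T$ as follows. On $\T\setminus E$, let
\[
\varphi_1=\lambda-\log\Tr[\rho aa^*],\qquad\varphi_2=\lambda-\log\Tr[\sigma bb^*].
\]
On $E$, let $\varphi_1$ be the constant for which $\int_\T\varphi_1\dm=0$, and let $\varphi_2=\lambda-\log k(a,b)-\varphi_1$. The choice of $\lambda$ gives $\int_\T\varphi_2\dm=0$. Hence there are bounded outer functions $h_i$ with $|h_i|^2=e^{\varphi_i}$ on $\T$ and $h_i(0)=1$. For the pair $(h_1a,h_2b)$ all three integrands equal $e^\lambda$, and the bracket is $(2-s)e^{J/(2-s)}$.
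\end{proof}

\begin{rem}[Hermitian potentials]
Let $U,V$ be Hermitian and $h=\frac{\ep+\tau}{\ep\tau}(\chi_E-s)$. Then $\operatorname{Re}h=1/\ep$ on $E$ and $\operatorname{Re}h=-1/\tau$ on $\T\setminus E$. For $a=e^{hU/2}$ and $b=e^{hV/2}$, \eqref{Dfunctional} becomes
\[
-\tau\Tr[(e^{-U/\tau}-\Id)\rho]-\tau\Tr[(e^{-V/\tau}-\Id)\sigma]-\ep\Tr[e^{-C/\ep}e^{(U\oplus V)/\ep}].
\]
This is the dual functional of \cite{GM}, with its last exponential split in two. Its marginal terms are not the Legendre transforms of the Umegaki penalties, as observed in \cite{CGMP}, where the exact dual of \eqref{UQOT} is found. Theorem \ref{thm:dual} shows that, once analytic potentials are allowed, they are the exact terms for \eqref{POT}.
\end{rem}

\subsection{The limit $\tau\to+\infty$}

Let $\rho,\sigma$ be density matrices, possibly singular. Write $R_n=\rho^{\otimes n}\otimes\sigma^{\otimes n}$ and $H=-\Tr[\rho\log\rho]-\Tr[\sigma\log\sigma]$. Theorem \ref{thm:main}, applied with $P=\Id$ and $x=(\sqrt\rho,\sqrt\sigma)$, shows that
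\[
\phi(s)=\lim_{n\to\infty}\frac1n\log\Tr[R_nK_n^s],\qquad 0\leq s<1,
\]
exists, and equals $\Phi(s,x)$ for $s>0$. This function is convex, and $|\phi(s)|\leq s\|\log K\|$. We define
\begin{equation}\label{rate}
t_0=\phi'(0^+),\qquad I_K(\rho,\sigma)=-H-t_0 .
\end{equation}
Thus $t_0$ is the initial velocity at $x$ of the geodesic that starts from the Fubini--Study metric.

The next lemma is a blowing-up argument. The polynomial used in it comes from the approximation of Boolean functions \cite{KLS}.

\begin{lemma}[Concentration]\label{lemma:conc}
Let $K\in\DP(\cH_1\otimes\cH_2)$, let $\rho,\sigma$ be density matrices and let $\delta>0$. In the state $R_n$, the probability that $|\frac1n\log K_n-t_0|>\delta$ decays exponentially in $n$.
\end{lemma}

\begin{proof}
By Markov's inequality and weak duality, the upper tail is at most $e^{n(\phi(s)-s(t_0+\delta))}$. This decays exponentially if $s$ is small.

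Suppose that the lower tail does not decay exponentially. Then there is $t<t_0$ such that $c_n=\Tr[R_n1_{\{K_n\leq e^{nt}\}}]$ is $e^{-o(n)}$ along a subsequence, to which we restrict. Fix $t<t'<t''<t_0$. The operator $y=x^{\otimes n}1_{\{K_n\leq e^{nt}\}}\in\cA_n$ satisfies
\[
\|y\|_2\leq1,\qquad\Tr[x^{\otimes n}y]=c_n,\qquad|y|_K^2\leq e^{nt}.
\]
We will modify $y$ so that it becomes exponentially close to $x^{\otimes n}$.

With the Hilbert--Schmidt inner product, $\cV^{\otimes n}$ is a tensor product of $2n$ Hilbert spaces. On the $i$-th of them let $Z_i$ be the reflection that fixes the unit vector $\sqrt\rho$, respectively $\sqrt\sigma$, and is $-1$ on its orthogonal complement. The operator $\cN=\frac12\sum_i(1-Z_i)$ preserves $\cA_n$. Its spectrum lies in $\{0,\dots,2n\}$, and its kernel is spanned by $x^{\otimes n}$.

Given $\eta\in(0,1)$, choose $\beta\in(0,\eta/2)$ so small that $\frac\eta2\log(1+\sqrt\beta)>\beta\log(2e/\beta)$. Let $l=\lceil\beta n\rceil$, $d=\lfloor\eta n/2\rfloor$, and let $T_d$ be the Chebyshev polynomial of degree $d$. Define
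\[
Q(j)=\frac{T_d(1+(l-j)/n)}{T_d(1+l/n)}\prod_{i=1}^l\left(1-\frac ji\right).
\]
Then $Q(0)=1$ and $Q(1)=\dots=Q(l)=0$. For integers $l<j\leq2n$, the bound $T_d(1+\xi)\geq\frac12(1+\sqrt\xi)^d$ gives
\[
|Q(j)|\leq2(1+\sqrt\beta)^{-d}(2en/l)^l .
\]
So there is $\gamma>0$ such that, for large $n$, $\deg Q\leq\eta n$ and $|Q(j)|\leq e^{-\gamma n}$ for $j=1,\dots,2n$. The operator $y'=c_n^{-1}Q(\cN)y\in\cA_n$ therefore satisfies
\[
\|y'-x^{\otimes n}\|_2\leq c_n^{-1}e^{-\gamma n}.
\]

The Fourier expansion on $\{-1,1\}^{2n}$ reads $Q(\cN)=\sum_{|A|\leq\eta n}q_A\prod_{i\in A}Z_i$, with $|q_A|\leq1$. Each product acts nontrivially on at most $|A|$ of the $n$ copies of $\cV$. On each of these its norm for $|\cdot|_K$ is at most $\sqrt\kappa$, where $\kappa=\|K\|\|K^{-1}\|$. Hence
\[
|y'|_K\leq c_n^{-1}(2e/\eta)^{\eta n}\kappa^{\eta n/2}e^{nt/2}\leq e^{nt'/2}
\]
for large $n$, provided that $\eta$ was chosen small enough.

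Let $\Pi=1_{\{K_n>e^{nt''}\}}$. By \eqref{norms},
\[
\Tr[R_n\Pi]^{1/2}=\|x^{\otimes n}\Pi\|_2\leq\|x^{\otimes n}-y'\|_2+e^{-nt''/2}|y'|_K .
\]
Thus $\Tr[R_n\Pi]\leq e^{-\gamma'n}$ for some $\gamma'>0$ and large $n$, and
\[
\Tr[R_nK_n^s]\leq e^{nst''}+e^{-\gamma'n}\|K\|^{ns}.
\]
The limit defining $\phi$ exists along the full sequence, so $\phi(s)\leq st''$ for small $s$. This contradicts $t''<t_0$.
\end{proof}

To pass from $\rho\otimes\sigma$ to other couplings, we use the fact that unlabelled tests only see two registers of polynomial dimension.

\begin{lemma}\label{lemma:transfer}
Let $\Gamma$ be a density matrix on $\cH_1\otimes\cH_2$ with marginals $\rho,\sigma$, and let $N_n=(n+1)^{d_1^2}$. Then, for every unlabelled test $M$,
\[
D(\Per_n(\Gamma)\|R_n)\leq2\log N_n,\qquad\Tr[\Gamma^{\otimes n}M]\leq4N_n\Tr[R_nM]^{1/2}.
\]
\end{lemma}

\begin{proof}
Consider the Schur--Weyl decomposition $\cH_i^{\otimes n}=\bigoplus_\lambda V_\lambda\otimes[\lambda]$, where $S_n$ acts on $[\lambda]$. Measuring $\lambda$ and discarding $[\lambda]$ is a channel with output space $\bigoplus_\lambda V_\lambda$, of dimension at most $(n+1)^{d_i^2}$. Apply these two channels to $\Gamma^{\otimes n}$ and call the result $G$. The image of $R_n$ is then $G_1\otimes G_2$.

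Appending maximally mixed states on the spaces $[\lambda]$ sends $G$ to $\Per_n(\Gamma)$ and $G_1\otimes G_2$ to $R_n$. The mutual information of $G$ is at most $2\log N_n$, so the first bound follows by data processing.

An unlabelled test $M$ amounts to a test $M'$ on the two output registers. Let $\Pi=1_{\{G_1\geq\eta\}}\otimes\Id$. From $G\leq N_n\Id\otimes G_2$ and $G\leq2\Pi G\Pi+2\Pi^\perp G\Pi^\perp$ we get
\[
\Tr[GM']\leq\frac{2N_n}\eta\Tr[(G_1\otimes G_2)M']+2N_n\eta .
\]
Optimizing over $\eta>0$ gives the second bound.
\end{proof}

\begin{teo}[The rate function]\label{thm:rate}
Let $\ep>0$, $C\in\rmH(\cH_1\otimes\cH_2)$ and $K=e^{-C/\ep}$. Let $\Gamma$ be a density matrix on $\cH_1\otimes\cH_2$ with marginals $\rho,\sigma$, and let $I_K$ be given by \eqref{rate}.
\begin{itemize}
\item[(i)] $\lim_n\frac1nD(\Per_n(\Gamma)\|\Per_n(K))=I_K(\rho,\sigma)$.
\item[(ii)] For every $\alpha\in(0,1)$,
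\[
\lim_{n\to\infty}-\frac1n\log\min\left\{\Tr[K^{\otimes n}M]\,:\,M\text{ unlabelled test},\ \Tr[\Gamma^{\otimes n}M]\geq\alpha\right\}=I_K(\rho,\sigma).
\]
\item[(iii)] If $\rho,\sigma$ are positive definite and $\Psi$ is computed with $P=\rho\otimes\sigma$, then
\[
I_K(\rho,\sigma)=\sup_{0<s<1}\frac{-\Psi(s,\mathbf 1)}s,\qquad\lim_{\tau\to+\infty}\POT^\tau_\ep[\rho,\sigma]=\ep(I_K(\rho,\sigma)-1)=\POT_\ep[\rho,\sigma].
\]
\end{itemize}
\end{teo}

\begin{proof}
Write $I=I_K(\rho,\sigma)$.

(i) The spectral projections of $K_n$ are unlabelled tests. By Lemmas \ref{lemma:conc} and \ref{lemma:transfer}, the uniformly bounded observable $\frac1n\log K_n$ concentrates at $t_0$ in the state $\Per_n(\Gamma)$, so its mean tends to $t_0$. By Lemma \ref{lemma:transfer}, the entropy of $\Per_n(\Gamma)$ is $nH-D(\Per_n(\Gamma)\|R_n)=nH+O(\log n)$. This proves (i).

(ii) Fix $\delta>0$. Let $\Pi,\Pi'\in\cA_n$ be the spectral projections of $K_n$ on $[e^{n(t_0-\delta)},e^{n(t_0+\delta)}]$ and of $R_n$ on $[e^{-n(H+\delta)},e^{-n(H-\delta)}]$, respectively. By Lemma \ref{lemma:conc} and Hoeffding's inequality, $\Pi'\Pi\sqrt{R_n}$ and $\Pi\Pi'\sqrt{R_n}$ are exponentially close to $\sqrt{R_n}$ in $\|\cdot\|_2$.

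For $M=\Pi\Pi'\Pi$, the error $\Tr[R_n(\Id-M)]$ is therefore exponentially small. Lemma \ref{lemma:transfer} gives $\Tr[\Gamma^{\otimes n}M]\to1$, while
\[
\Tr[K^{\otimes n}M]=\Tr[K_nM]\leq e^{n(t_0+\delta)}\Tr\Pi'\leq e^{-n(I-2\delta)}.
\]
Conversely, every admissible $M$ has $\Tr[R_nM]\geq(\alpha/4N_n)^2$ by Lemma \ref{lemma:transfer}. Since
\[
K_n\geq e^{n(t_0-\delta)}\Pi\geq e^{-n(I+2\delta)}\,\Pi\Pi'R_n\Pi'\Pi,
\]
we obtain $\Tr[K_nM]\geq\frac12(\alpha/4N_n)^2e^{-n(I+2\delta)}$ for large $n$.

(iii) With the notation of \eqref{spectral} and $P_n=R_n$, give the pair $(i,j)$ the probability $p_i\Tr[\Pi_i\Pi'_j]$, as in \cite{NS}. The laws of $p_i$ and $k_j$ are those of the observables $R_n$ and $K_n$ in the state $R_n$. So the uniformly bounded variable $\xi_n=\frac1n\log(p_i/k_j)$ concentrates exponentially at $I$. Moreover, $\Tr[R_n^{1-s}K_n^s]$ is the mean of $e^{-ns\xi_n}$. It follows that $\Psi(s,\mathbf 1)\geq-sI$ for all $s\in(0,1)$ and that, for each $\delta>0$, $\Psi(s,\mathbf 1)\leq-s(I-\delta)$ for small $s$. This proves the first formula. The second follows by inserting $\Psi(s,\mathbf 1)=-sI+o(s)$ into
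\[
\POT^\tau_\ep[\rho,\sigma]=2\tau-(\ep+2\tau)e^{\Psi(s,\mathbf 1)/(2-s)}
\]
and using $(\ep+2\tau)s/(2-s)=\ep$.
\end{proof}

\section{Comparison with the von Neumann regularization}\label{sec:compare}

\subsection{Characterization of equality}

We use the following theorem of Petz \cite{Petz}. Let $\E$ be the trace-preserving conditional expectation onto a unital $*$-subalgebra $\cA$ of a matrix algebra, and let $\Gamma,K$ be positive definite. Then $D(\E\Gamma\|\E K)\leq D(\Gamma\|K)$, with equality if and only if $\Gamma^{it}K^{-it}\in\cA$ for all $t\in\R$.

Consider the real vector space
\[
\cL_C=\left\{W\in\rmH(\cH_1\otimes\cH_2)\ :\ e^{itC}We^{-itC}\text{ is a Kronecker sum for every }t\in\R\right\}.
\]

\begin{proposition}\label{prop:equality}
Let $\ep>0$, $C\in\rmH(\cH_1\otimes\cH_2)$, $K=e^{-C/\ep}$, and let $\Gamma$ be a positive definite density matrix. Then $I_K(\Gamma_1,\Gamma_2)\leq D(\Gamma\|K)$, with equality if and only if $\log\Gamma-\log K\in\cL_C$.
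\end{proposition}

\begin{proof}
Since $\cA_{2j}\subset\cA_2^{\otimes j}$, we have $\Per_{2j}(\Gamma)=\E_{2j}(\Per_2(\Gamma)^{\otimes j})$, and likewise for $K$. Data processing and Theorem \ref{thm:rate}(i) give
\[
I_K(\Gamma_1,\Gamma_2)\leq\tfrac12D(\Per_2(\Gamma)\|\Per_2(K))\leq D(\Gamma\|K).
\]
Put $c(t)=\Gamma^{it}K^{-it}$. If equality holds, then $c(t)\otimes c(t)\in\cA_2$ by Petz's theorem. In a product basis of $\cV$ this says that $c_{ij}c_{kl}=c_{kj}c_{il}$, so $c(t)$ is an elementary tensor. Conversely, if $c(t)$ is an elementary tensor for all $t$, then $c(t)^{\otimes n}\in\cA_n$. Petz's theorem then gives $D(\Per_n(\Gamma)\|K_n)=nD(\Gamma\|K)$ for all $n$.

Finally, $c(0)=\Id$ and
\[
c(t)^{-1}c'(t)=iK^{it}(\log\Gamma-\log K)K^{-it}.
\]
The curve $c$ stays in the closed group of product unitaries if and only if $c^{-1}c'$ stays in its Lie algebra. That Lie algebra consists of $i$ times the Hermitian Kronecker sums.
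\end{proof}

For positive definite marginals, the minimizers of $\QOT_\ep$ and $\QOT_\ep^\tau$ are unique and have the form
\begin{equation}\label{gibbs}
\Gamma=\exp\left(\frac{U\oplus V-C}\ep\right)
\end{equation}
with Hermitian $U,V$; see \cite{FGP} and \cite[Theorems 2.3 and 2.5]{CGMP}.

\begin{teo}[Comparison]\label{thm:compare}
Let $\ep,\tau>0$, let $\cH_1,\cH_2$ be finite-dimensional, and let $C\in\rmH(\cH_1\otimes\cH_2)$, $\rho\in\DP(\cH_1)$, $\sigma\in\DP(\cH_2)$.
\begin{itemize}
\item[(i)] If $\rho,\sigma$ are density matrices, then $\POT_\ep[\rho,\sigma]\leq\QOT_\ep[\rho,\sigma]$. Equality holds if and only if the minimizer \eqref{gibbs} of $\QOT_\ep$ has $U\oplus V\in\cL_C$.
\item[(ii)] $\POT^\tau_\ep[\rho,\sigma]\leq\QOT^\tau_\ep[\rho,\sigma]$. If equality holds, then the minimizer \eqref{gibbs} of $\QOT^\tau_\ep$ has $U\oplus V\in\cL_C$.
\item[(iii)] Suppose that $C$ is not a Kronecker sum. Then (i) is strict for Lebesgue-almost every pair of density matrices, and (ii) is strict for Lebesgue-almost every pair of positive definite matrices.
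\end{itemize}
\end{teo}

\begin{proof}
(i) We have $\QOT_\ep[\rho,\sigma]=\ep(D(\Gamma\|K)-1)$ at the minimizer, so this is Proposition \ref{prop:equality}.

(ii) Let $\Gamma$ be the minimizer, $\omega=\Gamma/\Tr\Gamma$ and $\Omega_n=\Per_n(\omega)$. Then $\omega$ minimizes $F_s$. With $R_n=\rho^{\otimes n}\otimes\sigma^{\otimes n}$, the Golden--Thompson inequality and the Gibbs variational principle give
\[
\log\Tr[R_n^{1-s}K_n^s]\geq-(1-s)D(\Omega_n\|R_n)-sD(\Omega_n\|K_n).
\]
By Lemma \ref{lemma:transfer}, $D(\Omega_n\|R_n)=nD(\omega_1\|\rho)+nD(\omega_2\|\sigma)+O(\log n)$. Together with Theorem \ref{thm:rate}(i), this yields
\[
\lim_{n\to\infty}\frac1n\log\Tr[R_n^{1-s}K_n^s]\geq-F_s(\omega)+s\big(D(\omega\|K)-I_K(\omega_1,\omega_2)\big).
\]
Now compare \eqref{POT} with \eqref{mass} and apply Proposition \ref{prop:equality}, noting that $\Id\in\cL_C$.

(iii) Suppose that $\cL_C$ contains all Hermitian Kronecker sums. Then $[iC,\cdot\,]$ is a derivation of $\mathfrak{su}(d_1)\oplus\mathfrak{su}(d_2)$. This Lie algebra is semisimple, so the derivation equals $[iW,\cdot\,]$ for a Kronecker sum $W$. The operator $C-W$ commutes with all Kronecker sums and is therefore scalar, contrary to the assumption. Hence $\cL_C$ is a proper subspace of the Hermitian Kronecker sums.

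Consider the smooth map that sends a Kronecker sum $W$, modulo scalars, to the marginals of $e^{(W-C)/\ep}/\Tr e^{(W-C)/\ep}$. Its domain and target both have dimension $d_1^2+d_2^2-2$. The equality set in (i) is the image of the proper subspace $\cL_C/\R\Id$, so it is a null set.

For (ii), the Euler--Lagrange equation of \eqref{UQOT} shows that in \eqref{gibbs} we may take $U=\tau(\log\rho-\log\Gamma_1)$ and $V=\tau(\log\sigma-\log\Gamma_2)$. Hence
\[
(\rho,\sigma)=\big(e^{\log\Gamma_1+U/\tau},\ e^{\log\Gamma_2+V/\tau}\big)
\]
is the image of $(U,V)$ under a smooth map between spaces of dimension $d_1^2+d_2^2$. The equality set is again contained in the image of a proper subspace.
\end{proof}

\subsection{Operator scaling and quantum communication}

For maximally mixed marginals, $I_K$ reduces to a finite-dimensional problem. The number $\mu$ below is, up to normalization, the capacity introduced by Gurvits \cite{Gur}.

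\begin{proposition}[Maximally mixed marginals]\label{prop:capacity}
Let $K\in\DP(\cH_1\otimes\cH_2)$. Then
\[
I_K\left(\frac\Id{d_1},\frac\Id{d_2}\right)=-\log\mu,\qquad\mu=\min\left\{\Tr[K(A\otimes B)]\ :\ A,B>0,\ \det A=\det B=1\right\}.
\]
\end{proposition}

\begin{proof}
The minimum is attained, since $\Tr[K(A\otimes B)]\geq\|K^{-1}\|^{-1}\Tr A\Tr B$. For a minimizer put $G=(A\otimes B)^{1/2}$ and $\Gamma=GKG/\mu$. The variations $A^{1/2}e^{tZ}A^{1/2}$ with $Z$ Hermitian and traceless, and the analogous ones for $B$, show that the density matrix $\Gamma$ has maximally mixed marginals $\rho,\sigma$. Theorem \ref{thm:rate}(i), with $\Gamma$ in place of $K$, gives $I_\Gamma(\rho,\sigma)=0$.

We have $\Per_n(\Gamma)=\mu^{-n}G^{\otimes n}K_nG^{\otimes n}$ and $\det G=1$. Since $R_n$ is a multiple of the identity, taking determinants gives
\[
\Tr[R_n\log\Per_n(\Gamma)]=\Tr[R_n\log K_n]-n\log\mu .
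\]
Theorem \ref{thm:rate}(i), applied to the coupling $\rho\otimes\sigma$, now gives $I_K(\rho,\sigma)=I_\Gamma(\rho,\sigma)-\log\mu$.
\end{proof}

We end with distributed hypothesis testing, as studied in \cite{SHCB}. Two parties hold the two halves of either $\Gamma^{\otimes n}$ or $K^{\otimes n}$, and share no other entanglement. A referee must accept $\Gamma^{\otimes n}$ with probability at least a fixed $\alpha\in(0,1)$. The Stein exponent of a protocol is the decay rate of the probability of accepting $K^{\otimes n}$. By the strong converse to the quantum Stein lemma \cite{ON}, it is at most $D(\Gamma\|K)$, even for tests acting on the whole system.

\begin{cor}\label{cor:qubits}
There are positive definite density matrices $\Gamma,K$ on $\mathbb C^2\otimes\mathbb C^2$ with the following properties.
\begin{itemize}
\item[(i)] The exponent $D(\Gamma\|K)$ is attained by a protocol in which each party sends $O(\log n)$ qubits to the referee.
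\item[(ii)] The best exponent attainable by local operations and unlimited classical communication is strictly smaller than $D(\Gamma\|K)$.
\end{itemize}
\end{cor}

\begin{proof}
Let $\gamma$ and $\theta=\operatorname{diag}(\theta_1,\theta_2)$ be real positive definite density matrices on $\mathbb C^2$, with $\gamma_{12}\neq0$ and $\theta_1\neq\theta_2$. Let $F$ be the swap operator. For small $|c|$, let $\Gamma$ and $K$ be the normalizations of
\[
A_c=(\gamma\otimes\gamma)(\Id+cF),\qquad B_c=(\theta\otimes\theta)(\Id+cF).
\]

(i) Up to a scalar, $\log\Gamma-\log K$ equals $X\oplus X$ with $X=\log\gamma-\log\theta$. Conjugation by $K^{it}$ only replaces $X$ by $\theta^{it}X\theta^{-it}$. By Proposition \ref{prop:equality} and Theorem \ref{thm:rate}(ii), unlabelled tests attain the exponent $D(\Gamma\|K)$. The referee can perform them on the two registers from the proof of Lemma \ref{lemma:transfer}, which have dimension at most $(n+1)^4$.

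(ii) Let $\top$ denote transposition on the second factor. For small $|c|$, $\Gamma^\top$ and $K^\top$ are positive definite density matrices. If a test $M$ is implemented by local operations and classical communication, then $M$ and $\Id-M$ are separable, so $0\leq M^\top\leq\Id$. The test $M^\top$ has the same error probabilities for $\Gamma^\top,K^\top$ as $M$ has for $\Gamma,K$. Its exponent is therefore at most $D(\Gamma^\top\|K^\top)$.

The difference $D(\Gamma^\top\|K^\top)-D(\Gamma\|K)$ has the sign of $\Delta(c)=D(A_c^\top\|B_c^\top)-D(A_c\|B_c)$, and $\Delta(0)=0$. The operator $\log A_0-\log B_0+\Id$ is invariant under $\top$, so the variations of the first arguments cancel in $\Delta'(0)$. For the second arguments, $\frac{\mathrm d}{\mathrm dc}\log B_c=F$ at $c=0$, and
\[
B_c^\top=\theta\otimes\theta+c\sum_{i,j}\theta_i\theta_j|ii\rangle\langle jj| .
\]
The divided-difference formula for the derivative of the logarithm gives
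\[
\Delta'(0)=2\gamma_{12}^2\left(1-\theta_1\theta_2\,\frac{\log\theta_1^2-\log\theta_2^2}{\theta_1^2-\theta_2^2}\right).
\]
This is positive, because the geometric mean of two distinct numbers is less than their logarithmic mean. Any sufficiently small $c<0$ gives the required states.
\end{proof}

\begin{rem}
The same protocol shows that $I_K(\Gamma_1,\Gamma_2)$ is attainable with $O(\log n)$ qubits for every state $\Gamma$ and every positive definite state $K$. Theorem \ref{thm:rate} proves that this exponent is optimal among unlabelled tests. We do not claim that it is optimal among all zero-rate protocols, which may make use of the pairing.
\end{rem}

\begin{thebibliography}{99}
\small

\bibitem{Aud} K. M. R. Audenaert, J. Calsamiglia, R. Mu\~noz-Tapia, E. Bagan, Ll. Masanes, A. Ac\'in and F. Verstraete, \emph{Discriminating states: the quantum Chernoff bound}, Phys. Rev. Lett. 98 (2007), 160501.

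\bibitem{Ber} B. Berndtsson, \emph{Positivity of direct image bundles and convexity on the space of K\"ahler metrics}, J. Differential Geom. 81 (2009), 457--482.

\bibitem{BS} S. Bu and W. Schachermayer, \emph{Approximation of Jensen measures by image measures under holomorphic functions and applications}, Trans. Amer. Math. Soc. 331 (1992), 585--608.

\bibitem{CGMP} E. Caputo, A. Gerolin, N. Monina and L. Portinale, \emph{Quantum optimal transport with convex regularization}, arXiv:2409.03698.

\bibitem{DR} T. Darvas and Y. A. Rubinstein, \emph{Kiselman's principle, the Dirichlet problem for the Monge--Amp\`ere equation, and rooftop obstacle problems}, J. Math. Soc. Japan 68 (2016), 773--796.

\bibitem{FGP} D. Feliciangeli, A. Gerolin and L. Portinale, \emph{A non-commutative entropic optimal transport approach to quantum composite systems at positive temperature}, J. Funct. Anal. 285 (2023), 109963.

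\bibitem{Fin} S. Finski, \emph{Submultiplicative norms and filtrations on section rings}, arXiv:2210.03039.

\bibitem{GP} T. T. Georgiou and M. Pavon, \emph{Positive contraction mappings for classical and quantum Schr\"odinger systems}, J. Math. Phys. 56 (2015), 033301.

\bibitem{GM} A. Gerolin and N. Monina, \emph{Non-commutative Optimal Transport for semi-definite positive matrices}, arXiv:2309.04846.

\bibitem{Gur} L. Gurvits, \emph{Classical complexity and quantum entanglement}, J. Comput. System Sci. 69 (2004), 448--484.

\bibitem{Han} T. S. Han, \emph{Hypothesis testing with multiterminal data compression}, IEEE Trans. Inform. Theory 33 (1987), 759--772.

\bibitem{Hor} L. H\"ormander, \emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed., North-Holland, 1990.

\bibitem{KLS} J. Kahn, N. Linial and A. Samorodnitsky, \emph{Inclusion-exclusion: exact and approximate}, Combinatorica 16 (1996), 465--477.

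\bibitem{Leo} C. L\'eonard, \emph{A survey of the Schr\"odinger problem and some of its connections with optimal transport}, Discrete Contin. Dyn. Syst. 34 (2014), 1533--1574.

\bibitem{NS} M. Nussbaum and A. Szko{\l}a, \emph{The Chernoff lower bound for symmetric quantum hypothesis testing}, Ann. Statist. 37 (2009), 1040--1057.

\bibitem{ON} T. Ogawa and H. Nagaoka, \emph{Strong converse and Stein's lemma in quantum hypothesis testing}, IEEE Trans. Inform. Theory 46 (2000), 2428--2433.

\bibitem{Petz} D. Petz, \emph{Sufficient subalgebras and the relative entropy of states of a von Neumann algebra}, Comm. Math. Phys. 105 (1986), 123--131.

\bibitem{PS} D. H. Phong and J. Sturm, \emph{The Monge--Amp\`ere operator and geodesics in the space of K\"ahler potentials}, Invent. Math. 166 (2006), 125--149.

\bibitem{Pol} E. A. Poletsky, \emph{Plurisubharmonic functions as solutions of variational problems}, Proc. Sympos. Pure Math. 52, Part 1, Amer. Math. Soc., 1991, 163--171.

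\bibitem{Ran} H. Randriambololona, \emph{M\'etriques de sous-quotient et th\'eor\`eme de Hilbert--Samuel arithm\'etique pour les faisceaux coh\'erents}, J. Reine Angew. Math. 590 (2006), 67--88.

\bibitem{SHCB} S. Sreekumar, C. Hirche, H.-C. Cheng and M. Berta, \emph{Distributed quantum hypothesis testing under zero-rate communication constraints}, arXiv:2410.08937.

\end{thebibliography}

\end{document}
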